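# Arbitrary reference batches for stable target fields: sharp bounds on what the model generates

Claude

*Autonomous unpublished manuscript*

## Abstract

The stable target field (STF) objective trains a diffusion model on a likelihood-weighted average over a reference batch of $n$ points, one of which is the sample that was noised. Its existing guarantees assume that the other points are fresh draws from the data distribution $p_0$. We ask what the model generates when they are chosen in any other way: as nearest neighbors, as synthetic images, or by an adversary. We prove that the reverse SDE always generates a distribution $q$ with $\mathrm{KL}(p_0\|q)\le\log n$, in every dimension. More precisely, the divergence is at most the information that the shuffled batch carries about which point was noised. We also prove that no mode can be deleted: every set $A$ satisfies $q(A)\ge(p_0(A)/e)^{43\log n}$. The first bound is attained, and the exponent in the second has the optimal order. The protection comes from the noised sample. If it is left out of the batch, the model for any symmetric log-concave density outputs a single point, however large $n$ is.

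## 1 Introduction

Denoising score matching (DSM) regresses a network on a noisy one-sample estimate of the score. To reduce its variance, Xu, Tong and Jaakkola (2023) introduced STF. They place the clean sample $x_1$ in a reference batch with $n-1$ further data points and weight all $n$ points by their likelihood. When the batch is i.i.d., this target is exactly unbiased (Bertrand et al., 2025; Yang et al., 2026).

There are good reasons to fill the batch differently. Xu et al. close by predicting that neighbors of $x_1$ would give better estimates. Synthetic images are plentiful. In conditional training, there may be few other samples with the right label. Each of these choices can break the unbiasedness argument, and it is not clear that anything survives. A fraction $1-1/n$ of the batch may be wrong, and the resulting score error acts at every noise level. This leads to our question: *what does a model trained by STF generate if the reference batch is arbitrary?*

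We find that one correct point in the batch limits the damage, with no dependence on the dimension or the data. At $n=4096$, the cost is at most 12 bits per sample, or 0.004 bits per dimension on CIFAR-10. The effect on rare modes is subtler. Pooling the batch into the training set would preserve at least a $1/n$ fraction of every mode. STF can lose a polynomial factor in $n$ repeatedly, at one noise scale after another, and we determine how far this can go.

We make four contributions. **(1)** We bound $\mathrm{KL}(p_0\|q)$ by the *index information* of the batch, which never exceeds $\log n$ (Section 4.1). **(2)** We show that in the worst case a mode of small mass $\epsilon$ is reduced to mass $\epsilon^{\Theta(\log n)}$, for large $n$ (Section 4.2). **(3)** We characterize the batch rules that learn the true score on generic datasets, and show that none removes more total variance than uniform sampling (Section 4.3). **(4)** We work out three cases: synthetic batches correct themselves under iteration, nearest neighbors can cost order $\log n$, and omitting $x_1$ causes collapse (Section 5).

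## 2 Background on stable target fields

We use the kernel $\mathcal N(x,\sigma_t^2I)$ on $\mathbb R^d$ and index noise levels by $s=\sigma_t^{-2}$. Writing $Y_s=s\,x(t)$, the noisy versions of $x_1\sim p_0$ form the process
$$Y_s=sx_1+W_s,\qquad s\ge0,$$
where $W$ is a standard Brownian motion (Eldan, 2013; Montanari, 2023). The posterior mean under a prior $\mu$ is
$$m^\mu_s(y)=\frac{\int x\,w_s(y,x)\,\mu(dx)}{\int w_s(y,x)\,\mu(dx)},\qquad w_s(y,x)=e^{\langle x,y\rangle-s|x|^2/2}.$$
The true denoiser is $m_s=m_s^{p_0}$, and the true score is $s\,(m_s(Y_s)-x(t))$.

A denoiser $D$ generates samples through the reverse SDE, which in these coordinates reads
$$dY_s=D_s(Y_s)\,ds+dW_s,\qquad Y_0=0.\tag{1}$$
The output is $\lim_{s\to\infty}Y_s/s$. If the limit does not exist, the output is a failure symbol. With $D=m^\mu$, the solution has the law of $(sx+W_s)_s$ for $x\sim\mu$, so the output has law $\mu$. For bounded drifts $D,D'$ that are Lipschitz in $y$, Girsanov's theorem gives the divergence between the path laws:
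$$\mathrm{KL}(\mathbb P^D\|\mathbb P^{D'})=\frac12\int_0^\infty\mathbb E^D|D_s(Y_s)-D'_s(Y_s)|^2\,ds.\tag{2}$$

Let $\nu=\frac1n\sum_{k=1}^n\delta_{x_k}$ be the empirical measure of the reference batch, with $n\ge2$. In denoiser form, the STF loss at level $s$ is $\mathbb E|D_s(Y_s)-m_s^\nu(Y_s)|^2$. Its minimizer is
$$D_s(y)=\mathbb E\,[\,m^\nu_s(y)\mid Y_s=y\,].\tag{3}$$
Throughout, $q$ denotes the output law of (1) with the denoiser (3).

## 3 Understanding the error of a batch rule

A **batch rule** is any joint law of $(x_1,\dots,x_n)$ with $x_1\sim p_0$. The points $x_2,\dots,x_n$ may depend on $x_1$ and on each other, and need not be data. As in Algorithm 1 of Xu et al., the batch is chosen before the noise level and the noise. We assume that all points lie in some ball, whose radius enters none of our bounds. All denoisers below are then bounded and Lipschitz in $y$.

STF treats the $n$ points as equally likely sources of $Y_s$. The correct prior is $\nu^*$, the conditional law of $x_1$ given $\nu$. We measure the mismatch by the **index information**
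$$\mathcal I=\mathbb E\,\mathrm{KL}(\nu^*\|\nu)\in[0,\log n].$$
If the batch is shuffled uniformly and $J$ is the new position of $x_1$, then $\mathcal I$ is the mutual information between $J$ and the shuffled batch. We call a rule **balanced** if $\mathcal I=0$. Every exchangeable rule is balanced.

Our starting point is a special case of the mismatched estimation formula of Verdú (2010).

**Lemma 1.** *Let $\mu$ be finitely supported with $\mu\{x\}>0$. Then*
$$\frac12\int_0^\infty\mathbb E\,|m_s^\mu(sx+W_s)-x|^2\,ds=\log\frac1{\mu\{x\}}.$$

Since $\nu\{x_1\}\ge1/n$, the integrated squared distance between the STF and DSM targets is at most $2\log n$, wherever the other points are placed. All proofs are in Appendix A.

## 4 Analysis

We first bound the average error of the generated distribution (Section 4.1), then its error on individual sets (Section 4.2). Section 4.3 treats the rules that make no error.

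### 4.1 Divergence from the data

**Theorem 1.** *For every data distribution and every batch rule,*
$$\mathrm{KL}(p_0\|q)\le\mathcal I\le\log n.$$
*The first inequality is an equality whenever $p_0$ is a point mass and the batch is deterministic. Both are equalities if the batch points are also distinct.*

The theorem gives a test for a proposed rule: if the noised sample is hard to pick out of the shuffled batch, the rule is nearly harmless. It also tolerates imperfect training. Suppose a bounded Lipschitz network $D^\theta$ has excess STF loss $\varepsilon=\frac12\int_0^\infty\mathbb E|D_s^\theta-D_s|^2ds$. Then its output satisfies $\mathrm{KL}(p_0\|q_\theta)\le(\sqrt{\mathcal I}+\sqrt\varepsilon)^2$.

This is a guarantee of coverage, not of sample quality. In the equality case, the model outputs one of the other batch points with probability $1-1/n$.

### 4.2 Rare modes

For a set of mass $\epsilon$, Theorem 1 only guarantees generated mass $(2n)^{-1/\epsilon}$. The truth is polynomial in $\epsilon$.

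**Theorem 2.** *(a) For every data distribution, every batch rule and every Borel set $A$,*
$$q(A)\ \ge\ n^{-24}\,p_0(A)^{43\log n}.$$
*(b) There is an $n_0$ such that the following holds for all $n\ge n_0$ and $k\ge1$. There are a finitely supported $p_0$, a rule in which the batch is a function of $x_1$, and a set $A$ with $p_0(A)=10^{-k}$ and*
$$q(A)\ \le\ p_0(A)^{(\log n)/28}.$$

In particular, no bound of the form $q\ge c(n)\,p_0$ holds for large $n$. In the construction for (b), a rare sample must pass $k$ branch points at widely separated noise levels. At each one, the batches belonging to the *other* branch pull the sampler away with probability $1-n^{-\Omega(1)}$.

Part (a) says that nothing worse is possible. The difficulty is that the learned denoiser along paths leading to $A$ is mostly determined by batches of points outside $A$. For those batches, the noise may be atypical, so Lemma 1 does not apply. We use the Gaussian logarithmic Sobolev inequality to show that this atypicality, summed over all noise levels, is at most $\log(1/p_0(A))$.

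### 4.3 Exact rules and their variance

Following Xu et al., let $V_{\rm DSM}$ and $V_{\rm STF}$ be the average trace-of-covariance of the two score targets at noise level $\sigma=s^{-1/2}$:
$$V_{\rm DSM}=s^2\,\mathbb E|x_1-m_s|^2,\qquad V_{\rm STF}=s^2\,\mathbb E|m_s^\nu-D_s|^2.$$

**Theorem 3.** *(a) Every balanced rule has $D=m$ and*
$$\int_0^\infty\sigma^2\,(V_{\rm DSM}-V_{\rm STF})\,\frac{d\sigma}\sigma=\mathbb E\log\frac1{\nu\{x_1\}}\le\log n,$$
*with equality if and only if the batch points are almost surely distinct.*

*(b) Suppose that $p_0$ and all batches are supported on a dataset $a_1,\dots,a_N$ that is linearly independent over $\mathbb Q$. If $D_s=m_s$ at a single level $s>0$, then the rule is balanced.*

The condition in (b) holds for Lebesgue-almost every dataset. The weight $\sigma^2d\sigma/\sigma$ in (a) is that of the variance-exploding objective, extended to all noise levels.

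Together, the two parts settle the neighborhood prediction for this weighting. On a generic dataset, a neighborhood rule either learns the wrong score or removes no more total variance than uniform sampling without replacement. An exact rule can still move the reduction from one noise level to another, which may help under other weightings.

## 5 Examples

### 5.1 Synthetic reference batches

**Corollary 1.** *Let $x_2,\dots,x_n$ be i.i.d. from a distribution $r$, independently of $x_1$. Then*
$$\mathrm{KL}(p_0\|q)\le\min\Big\{\log n,\ \Big(1-\frac1{2n}\Big)\mathrm{KL}(p_0\|r)\Big\}.$$

So the trained model improves on any imperfect source of reference points at finite divergence. Suppose each generation of models draws its batches from the previous one, with failed outputs replaced by a fixed point. From any start, generation $k$ then satisfies $\mathrm{KL}(p_0\|q_k)\le(1-\frac1{2n})^{k-1}\log n$.

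### 5.2 Nearest-neighbor batches

The order $\log n$ is reached without an adversary, by the most direct reading of the neighborhood proposal.

**Proposition 1.** *For all large $n$, there is a finite dataset with the following property. If each batch consists of $x_1$ and its $n-1$ nearest neighbors in the dataset, then some point $h$ has*
$$p_0\{h\}\le n^{-1/2}\qquad\text{and}\qquad q\{h\}\ge1-2n^{-1/200}.$$
*In particular, $\mathrm{KL}(p_0\|q)\ge(\frac1{200}-o(1))\log n$.*

The point $h$ is a duplicated *hub*, a point that is a near neighbor of many others. Hubs are common in high-dimensional data (Radovanović et al., 2010).

### 5.3 Leaving out the noised sample

Xu et al. motivate STF by a self-normalized importance sampling estimate whose batch is independent of the noisy input. That estimate is consistent as $n\to\infty$, and it differs from STF in only one of $n$ points. The two nevertheless generate entirely different distributions.

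**Theorem 4.** *Let $p_0$ have an even log-concave density, not necessarily of bounded support. Let $D_s(y)=\mathbb E\,m_s^\nu(y)$, where $\nu$ is the empirical measure of $n$ independent draws from $p_0$. For every finite $n\ge2$, the output of (1) is $0$ almost surely.*

For Gaussian data, STF is thus exact at every batch size, while the version without $x_1$ always outputs the mean.

## 6 Related work

**Multi-sample targets.** Bertrand et al. (2025) prove that the i.i.d. target is unbiased and has variance no larger than that of the one-sample target. Yang et al. (2026) also prove unbiasedness, along with an asymptotic $1/n$ variance expansion. These are the closest results, and both concern i.i.d. batches from the data, where $\mathcal I=0$. Niedoba et al. (2024) build an importance-weighted estimator from neighbors of the *noisy* input, a setting outside ours. It is known that omitting $x_1$ creates bias; see the discussion in Bertrand et al. Theorem 4 identifies what that bias generates. We know of no earlier guarantee on the generated distribution for a general batch rule.

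**Importance sampling.** That exchangeability gives exactness is the familiar Rao–Blackwell argument behind multiple-proposal samplers (Tjelmeland, 2004; Cardoso et al., 2022). Theorem 1 quantifies departures from exchangeability, and Theorem 3(b) gives a converse.

**Information and denoising.** Bounding generation error by (2) is standard (Song et al., 2021; Chen et al., 2023). The identity in Theorem 3(a) is an instance of the I-MMSE relation (Guo et al., 2005). In the setting of Corollary 1, $\mathcal I$ is the optimal value of the InfoNCE objective, whose $\log n$ ceiling is well known (van den Oord et al., 2018; Poole et al., 2019). Here that ceiling becomes a guarantee on the generated distribution.

## 7 Conclusion

A reference batch that contains the noised sample can cost an STF model at most $\log n$ nats. It can shrink a rare mode only by raising its mass to a power of order $\log n$. Both limits are reached, and the guarantees fail once the noised sample is removed. Our results concern the population objective and the continuous-time reverse SDE. We have not tested them experimentally, and the constants in Theorem 2 are not optimized. Whether similar bounds hold for the probability flow ODE remains open.

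# Appendix

## A Proofs

Denoisers without an argument are evaluated at $Y_s$. In Sections A.2, A.3 and A.5, expectations refer to the training process $Y_s=sx_1+W_s$. In Sections A.4, A.7 and A.8, $Y$ solves (1). We use the fact that a scalar Brownian motion satisfies
$$\Pr\big[\sup\nolimits_s(W_s-as)\ge b\big]=e^{-2ab}\qquad(a,b>0).\tag{4}$$

### A.1 Proof of Lemma 1

Put $Z_s=\sum_z\mu\{z\}\exp(\langle z-x,W_s\rangle-s|z-x|^2/2)$ and $v_s=m^\mu_s(sx+W_s)-x$. Then $dZ_s=Z_s\langle v_s,dW_s\rangle$ and $Z_0=1$. Since $v$ is bounded, Itô's formula gives
$$\mathbb E\log Z_S=-\frac12\int_0^S\mathbb E|v_s|^2ds.$$
As $S\to\infty$, $Z_S\to\mu\{x\}$ almost surely. Because $Z_S\ge\mu\{x\}$ and $\mathbb EZ_S=1$, the variables $\log Z_S$ are uniformly integrable. Passing to the limit proves the lemma. ∎

### A.2 Proof of Theorem 1

The noise is independent of the batch, so $m_s^{\nu^*}=\mathbb E[x_1\mid Y_s,\nu]$. This has two consequences:
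$$D_s-m_s=\mathbb E[m_s^\nu-m_s^{\nu^*}\mid Y_s],\qquad \mathbb E|m_s^\nu-m_s^{\nu^*}|^2=\mathbb E|m_s^\nu-x_1|^2-\mathbb E|m_s^{\nu^*}-x_1|^2.$$
Condition on the batch and apply Lemma 1 to both $\nu$ and $\nu^*$. With Jensen's inequality,
$$\frac12\int_0^\infty\mathbb E|D_s-m_s|^2ds\ \le\ \mathbb E\log\frac1{\nu\{x_1\}}-\mathbb E\log\frac1{\nu^*\{x_1\}}\ =\ \mathcal I.\tag{5}$$
By (2), the left side is $\mathrm{KL}(\mathbb P^m\|\mathbb P^D)$. The output is a function of the path, so data processing gives $\mathrm{KL}(p_0\|q)\le\mathcal I$. The bound for $D^\theta$ follows from (5) and the triangle inequality in $L^2$.

If $p_0=\delta_x$ and the batch is deterministic, then $D=m^\nu$ and $q=\nu$. Hence $\mathrm{KL}(p_0\|q)=\log(1/\nu\{x\})=\mathcal I$. ∎

### A.3 Proof of Theorem 2(a)

Assume $p_0(A)>0$. Write $\mathcal B=(x_1,\dots,x_n)$ and
$$\ell=\log\frac1{p_0(A)},\qquad\Lambda=\log n,\qquad K=16\Lambda,\qquad v_s=m^\nu_s-x_1.$$

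**Step 1: An exponential version of Lemma 1.** We claim that for every batch,
$$\int_0^\infty\phi_s\,ds\le24\Lambda,\qquad\text{where}\quad\phi_s=\frac Ks\,\mathbb E\big[e^{s|v_s|^2/K}-1\mid\mathcal B\big].\tag{6}$$
Let $g(t)=(e^{t/K}-e)_+$. By convexity, $e^{t/K}-1\le(e-1)t/K+g(t)$ for $t\ge0$. By Lemma 1, the linear term contributes at most $2(e-1)\Lambda$ to the integral.

For the other term, put $z_k=x_k-x_1$ and $u_k=\exp(\langle z_k,W_s\rangle-s|z_k|^2/2)$. Then $v_s=\sum_k\omega_kz_k$ with $\omega_k=u_k/\sum_ju_j$. Since $u_1=1$, we have $\omega_k\le\min(1,u_k)\le\sqrt{u_k}$, and therefore $\mathbb E[\omega_k\mid\mathcal B]\le e^{-s|z_k|^2/8}$. The function $z\mapsto g(s|z|^2)$ is convex and vanishes at $0$, so
$$\mathbb E[g(s|v_s|^2)\mid\mathcal B]\le\sum_{k\ge2}e^{-s|z_k|^2/8}g(s|z_k|^2).$$
Substitute $t=s|z_k|^2$ in each nonzero term, and use $K>8$ and $e^{-K/8}=n^{-2}$. The contribution to the integral is at most
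$$K(n-1)\int_K^\infty e^{-t/8}g(t)\frac{dt}t\ \le\ \frac{e(n-1)}{n^2}\int_0^\infty e^{-r/8}(e^{r/K}-1)\,dr\ =\ \frac{e(n-1)}{n^2}\cdot\frac{64}{K-8}.$$
For $n\ge2$, this is at most $16e/(16\log2-8)<20.4\,\Lambda$. Adding $2(e-1)\Lambda$ proves (6).

**Step 2: The cost of conditioning on $A$.** Let $m^A$ be the denoiser of $p_0(\cdot\mid A)$, and let
$$f_s(y)=\Pr[x_1\in A\mid Y_s=y]\,/\,p_0(A).$$
This is the density of $Y_s$ given $x_1\in A$ relative to its unconditional law. Differentiating gives $\nabla\log f_s=m^A_s-m_s$. The path determines $x_1$, so $\mathrm{KL}(\mathbb P^{m^A}\|\mathbb P^m)=\ell$. By (2),
$$\frac12\int_0^\infty\mathbb E\big[f_s|m^A_s-m_s|^2\big]ds=\ell.\tag{7}$$
The process $f_s(Y_s)$ is a martingale in the filtration of $Y$, with mean $1$ and values in $[0,e^\ell]$. By Doob's maximal inequality, $f^*=\sup_sf_s(Y_s)$ satisfies
$$\mathbb Ef^*\le1+\int_1^{e^\ell}\frac{dt}t=1+\ell.\tag{8}$$

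**Step 3: Changing measure at each noise level.** Given $\mathcal B$, we have $Y_s\sim\mathcal N(sx_1,sI)$. Write $\mathrm{Ent}(f)=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef$. We use two standard inequalities under this Gaussian law:

- the entropy inequality, $\mathbb E[fT]\le\mathrm{Ent}(f)+\mathbb Ef\cdot\log\mathbb Ee^T$;
- the logarithmic Sobolev inequality (Gross, 1975), $\mathrm{Ent}(f)\le\frac s2\mathbb E[f|\nabla\log f|^2]$.

Take $f=f_s$ and $T=s|v_s|^2/K$, use $\log t\le t-1$, and multiply by $K/s$:
$$\mathbb E[f_s|v_s|^2\mid\mathcal B]\ \le\ \frac K2\,\mathbb E[f_s|m_s^A-m_s|^2\mid\mathcal B]+\mathbb E[f^*\mid\mathcal B]\,\phi_s.$$
Integrate over $s$ and average over $\mathcal B$. By (6), (7) and (8),
$$\int_0^\infty\mathbb E[f_s|v_s|^2]\,ds\le16\Lambda\ell+24\Lambda(1+\ell).\tag{9}$$

**Step 4: Conclusion.** Since $D_s-m_s=\mathbb E[v_s\mid Y_s]$, we have $\mathbb E[f_s|D_s-m_s|^2]\le\mathbb E[f_s|v_s|^2]$. Under $\mathbb P^{m^A}$, the output lies in $A$ almost surely. Data processing, (2), (7) and (9) now give
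$$\begin{aligned}\log\frac1{q(A)}&\le\mathrm{KL}(\mathbb P^{m^A}\|\mathbb P^D)=\frac12\int_0^\infty\mathbb E[f_s|m^A_s-D_s|^2]\,ds\\&\le\int_0^\infty\mathbb E\big[f_s|m_s^A-m_s|^2+f_s|v_s|^2\big]ds\ \le\ 2\ell+40\Lambda\ell+24\Lambda.\end{aligned}$$
Finally, $2\le3\Lambda$, so the right side is at most $43\Lambda\ell+24\Lambda$. ∎

### A.4 Proof of Theorem 2(b)

**Step 1: The construction.** Let $L=\log(n-1)\ge5$ and $a=1/L$. Let $\xi_1,\dots,\xi_k$ be independent Bernoulli$(9/10)$ variables, and set
$$x_1=(ac_1\xi_1,\dots,ac_k\xi_k)\in\mathbb R^k,$$
with scales $c_j>0$ chosen below. Let $J$ be the first index with $\xi_J=1$. The other $n-1$ batch points are copies of $x_1$ with coordinate $J$ replaced by $c_J$. If $x_1=0$, all batch points are $0$. Take $A=\{0\}$, so $p_0(A)=10^{-k}$.

The posterior of $\xi$ is a product measure. Let $\pi_j$ be the posterior probability that $\xi_j=1$, and let $\gamma_j=\prod_{i<j}(1-\pi_i)$. Let $\beta_j$ be the total STF weight of the $n-1$ copies when $J=j$. Both $\pi_j$ and $\beta_j$ depend only on $s$ and the coordinate $Y^j_s$. By (3), coordinate $j$ of the learned denoiser is
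$$D^j=c_j\pi_j\,[\,a+(1-a)\gamma_j\beta_j\,].$$
So the first $j$ coordinates of (1) form a closed system, which does not involve $c_{j+1},\dots,c_k$.

**Step 2: One coordinate.** Rescale by $\tilde Y_s=c_jY^j_{s/c_j^2}$, and define $\tilde W$ from $W^j$ in the same way. With $\mathrm{sig}(t)=1/(1+e^{-t})$,
$$d\tilde Y_s=\pi_j[a+(1-a)\gamma_j\beta_j]\,ds+d\tilde W_s,$$
$$\pi_j=\mathrm{sig}\big(\log9+a\tilde Y_s-\tfrac{a^2s}2\big),\qquad\beta_j=\mathrm{sig}\big(L+(1-a)(\tilde Y_s-\tfrac{1+a}2s)\big).$$
The drift is at least $\pi_j\gamma_j\beta_j\ge0$. As long as $\tilde Y_s\ge3s/5-L/4$, we have
$$\pi_j\ge\mathrm{sig}(\log9-\tfrac14)>0.87,\qquad\beta_j\ge\mathrm{sig}(3L/4)>0.97.$$
Let $G_j$ be the event that $\gamma_j\ge0.95$ at all rescaled times $s\ge1$. On $G_j$, the drift is at least $4/5$ for $s\ge1$, until $\tilde Y$ hits the line $3s/5-L/4$. Up to that time, $\tilde Y_s\ge\tilde W_s+\frac45(s-1)$. Hitting the line therefore requires the event
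$$H_j=\{\inf\nolimits_s(\tilde W_s+s/5)\le4/5-L/4\}.$$
By (4), $\Pr H_j=e^{8/25}e^{-L/10}\le1.4\,e^{-L/10}$. If the line is never hit, $\tilde Y_s/s$ cannot tend to $0$.

**Step 3: Induction over scales.** Let $E_j$ be the event that $Y_s^i/s\to0$ for all $i\le j$, with $E_0$ the sure event. On $E_{j-1}$, we have $\pi_i\to0$ for each $i<j$, so $\gamma_j\to1$. Rescaled time $1$ is original time $c_j^{-2}$. Given $c_1,\dots,c_{j-1}$, we can thus choose $c_j$ so small that
$$\Pr[E_{j-1}\setminus G_j]\le0.6\,e^{-L/10}\Pr E_{j-1}.$$
By Step 2, $E_j\cap G_j\subseteq E_{j-1}\cap H_j$, and $H_j$ is independent of $E_{j-1}$. Hence $\Pr E_j\le2e^{-L/10}\Pr E_{j-1}$. For all $n$ above an absolute constant,
$$q(A)=\Pr E_k\le\big(2(n-1)^{-1/10}\big)^k\le n^{-k/12}\le(10^{-k})^{(\log n)/28}.\qquad∎$$

### A.5 Proof of Theorem 3

**(a)** For a balanced rule, $\nu^*=\nu$, so $m_s^\nu=\mathbb E[x_1\mid Y_s,\nu]$ and $D=m$. By orthogonality, $V_{\rm DSM}-V_{\rm STF}=s^2\,\mathbb E|x_1-m_s^\nu|^2$. Since $\sigma^2=1/s$ and $|d\sigma/\sigma|=ds/(2s)$, the identity follows from Lemma 1. Equality with $\log n$ means that $\nu\{x_1\}=1/n$ almost surely. As $x_1$ has conditional law $\nu$, this holds exactly when the batch points are distinct.

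**(b)** Describe a batch by its count vector $\kappa\in\mathbb N^N$, with $\sum_i\kappa_i=n$. Let $\mu(i,\kappa)$ be the probability that $x_1=a_i$ and the counts are $\kappa$. Write $w_i=w_s(y,a_i)$, and define the linear forms
$$\lambda_\kappa=\sum_i\kappa_iw_i,\qquad\alpha_\kappa=\sum_i\mu(i,\kappa)w_i,\qquad b_\kappa=\sum_i\kappa_iw_ia_i.$$
After multiplication by $\sum_ip_0\{a_i\}w_i$, the equation $D_s=m_s$ becomes
$$\sum_\kappa\frac{\alpha_\kappa b_\kappa}{\lambda_\kappa}=\sum_ip_0\{a_i\}\,w_ia_i.\tag{10}$$
By independence over $\mathbb Q$, distinct monomials in $w_1,\dots,w_N$ are exponentials in $y$ with distinct frequencies. They are linearly independent, so (10) is an identity of rational functions in free variables $w_i$.

The $\lambda_\kappa$ are pairwise non-proportional, since their coefficients all sum to $n$. They are therefore distinct primes in $\mathbb R[w_1,\dots,w_N]$. Clearing denominators shows that $\lambda_\kappa$ divides $\alpha_\kappa$ or divides every coordinate of $b_\kappa$.

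In the second case, all $a_i$ with $\kappa_i>0$ coincide. Then $\kappa$ is supported on one index, and $\lambda_\kappa$ divides $\alpha_\kappa$ anyway. So $\mu(\cdot,\kappa)$ is proportional to $\kappa$ for every $\kappa$, which says that $\nu^*=\nu$. ∎

### A.6 Proof of Corollary 1

We may assume that $\mathrm{KL}(p_0\|r)<\infty$. Given $J=j$, the shuffled batch has a product law $P_j$, with factor $p_0$ in position $j$ and $r$ elsewhere. Let $\bar P=\frac1n\sum_jP_j$. Then
$$\mathcal I=\frac1n\sum_j\mathrm{KL}(P_j\|r^{\otimes n})-\mathrm{KL}(\bar P\|r^{\otimes n})\le\mathrm{KL}(p_0\|r)-n\,\mathrm{KL}\big(\tfrac1np_0+\tfrac{n-1}nr\,\big\|\,r\big),$$
by superadditivity of KL with respect to a product measure.

For $x\ge-1$, let
$$\psi(x)=(1+x)\log(1+x)-x=x^2\int_0^1\frac{1-u}{1+ux}\,du.$$
For $x\ge0$, the integral formula gives $\psi(x/n)\ge\psi(x)/n^2$. For $x\le0$, it gives $\psi(x/n)\ge x^2/(2n^2)\ge\psi(x)/(2n^2)$. Take $x=dp_0/dr-1$ and integrate against $r$. The subtracted term is then at least $\mathrm{KL}(p_0\|r)/(2n)$, and Theorem 1 finishes the proof. ∎

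### A.7 Proof of Proposition 1

Let $N=\lceil n^{3/2}\rceil$ and let $e_0,\dots,e_N$ be orthonormal. The dataset consists of $e_1,\dots,e_N$ and $n$ copies of $h=0.99\,e_0$, with uniform weights. Since $|e_i-h|<\sqrt2$, the $n-1$ nearest neighbors of every data point are copies of $h$.

Put $L=\log(n-1)$ and
$$\Delta_i(s)=\log\frac{w_s(Y_s,e_i)}{w_s(Y_s,h)}=\langle e_i-h,Y_s\rangle-\frac{s(1-|h|^2)}2.$$
The batch of $e_i$ gives $e_i$ weight at most $e^{\Delta_i-L}$. Since $D$ is an average of batch targets,
$$|D_s-h|\le\sqrt2\,\max_ie^{\Delta_i(s)-L}.\tag{11}$$
Let $\tau$ be the first time that $\max_i\Delta_i\ge0.95L$. Before $\tau$, the drift of $\Delta_i$ is at most $-(1+|h|^2)/2+2e^{-L/20}$, which is below $-0.95$ for large $n$. Hence, for $s\le\tau$,
$$\Delta_i(s)\le(W^i_s-0.9s)+(-0.99\,W_s^0-0.05s).$$
By (4), with probability at least $1-Ne^{-1.62L}-e^{-L/200}$, the first bracket stays below $0.9L$ for every $i$ and the second stays below $0.05L$. For large $n$, this probability is at least $1-2n^{-1/200}$.

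On this event, $\tau=\infty$ and every $\Delta_i\to-\infty$. By (11), $D_s\to h$, so the output is $h$. The KL bound follows from $\mathrm{KL}(p_0\|q)\ge p_0(A)\log(1/q(A))-\log2$, with $A$ the complement of $\{h\}$. ∎

### A.8 Proof of Theorem 4

All moments of $p_0$ are finite. Thus $D$ is Lipschitz in $y$ and bounded by $M=\mathbb E\max_k|x_k|$.

**Step 1: The low-noise limit.** Let $N(u)$ be the expectation of the batch point nearest to $u$. At $y=su$, the STF weights are proportional to $e^{-s|u-x_k|^2/2}$. For fixed $u$, the nearest point is almost surely unique. By dominated convergence, $D_{s_j}(s_ju_j)\to N(u)$ whenever $s_j\to\infty$ and $u_j\to u$. It follows that $N$ is continuous and that $D_s(su)\to N(u)$ uniformly on compact sets.

**Step 2: The limit points inward.** Fix $u\ne0$ and let $T=\min_{k\ge2}|x_k-u|$. By symmetry among the batch points,
$$\langle u,u-N(u)\rangle=n\,\mathbb E\,\eta(T),\qquad\eta(\rho)=\int_{|x-u|<\rho}\langle u,u-x\rangle\,p_0(dx).$$
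We have $\eta(\rho)=-\frac12\langle u,\nabla G_\rho(u)\rangle$, where $G_\rho$ is the convolution of $p_0$ with $(\rho^2-|\cdot|^2)_+$. A convolution of even log-concave functions is even and log-concave (Prékopa, 1973), hence non-increasing along rays from $0$. So $\eta\ge0$.

Let $\rho_0\le\infty$ be the essential supremum of $|x-u|$ under $p_0$. Since $p_0$ has mean zero, $\eta(\rho)\to|u|^2$ as $\rho\uparrow\rho_0$. For every $\rho<\rho_0$, $T$ lies in $(\rho,\rho_0)$ with positive probability. Therefore $\langle u,u-N(u)\rangle>0$.

**Step 3: Convergence.** Let
$$U_s=\frac{Y_s-W_s}s=\frac1s\int_0^sD_r(Y_r)\,dr,$$
so that $|U_s|\le M$. Almost surely $W_s/s\to0$, and Step 1 then gives
$$\frac{d|U_s|^2}{d\log s}=2\langle U_s,D_s(Y_s)-U_s\rangle=-2\langle U_s,U_s-N(U_s)\rangle+o(1).$$
Fix $\epsilon>0$. By Step 2 and compactness, for large $s$ the right side is below a negative constant whenever $|U_s|\ge\epsilon$. As $\log s\to\infty$, this forces $\limsup_s|U_s|\le\epsilon$. Hence $Y_s/s\to0$. ∎
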